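\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tsnr}{{\text{\footnotesize{SNR}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Low-SNR Capacity of Hard-Detected Phase-Shift Keying from
Two Moments of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A short proof is given of Gursoy's formulas for the first two
derivatives, at zero $\tsnr$, of the capacity of hard-detected $M$-ary
PSK over the additive white Gaussian noise (AWGN) channel, for every
$M \ge 2$. For $M \ge 5$, symmetry allows the derivatives to be read
off from the mutual information of a Gaussian input, and to second
order this depends only on the mean and covariance of the noise in one
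decision sector. The same moments settle the remaining values of $M$.
The density of the received phase is not used, and no transition
probability is evaluated beyond second order in the signal amplitude.
The formulas for noncoherent Rician fading, and for coherent fading
with a finite fourth moment, follow by rescaling the $\tsnr$.
\end{abstract}

\section{Introduction}

A receiver that makes hard decisions on phase-shift keying (PSK)
signals keeps only the sector in which each received sample falls. The
cost of doing so at low power has been examined by several authors.
Pierce \cite{Pierce} found the bit energy of $M$-ary PSK at zero
spectral efficiency, which amounts to finding the first derivative of
the capacity at zero $\tsnr$. Verd\'u \cite{Verdu} showed that the
first two derivatives determine the wideband slope, and evaluated them
for $M=4$. Kramer \emph{et al.} \cite{Kramer} observed numerically
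that 3-PSK needs the least energy per bit at a positive spectral
efficiency. Gursoy \cite{Gursoy} obtained the second derivative for all
$M$, and explained this observation by showing that it is infinite for
$M=3$; a longer account is \cite{Gursoy-long}. Later work includes
second-order expansions for vector channels with one-bit outputs
\cite{Mezghani} and the optimality of PSK under $b$-bit phase
quantization \cite{Bernardo}.

The only derivation of the second derivative for general $M$ that we
know of is Gursoy's. In \cite{Gursoy}, the density of the received
phase is differentiated four times in the signal amplitude. The
derivatives are integrated over each sector and substituted into the
entropy, and the resulting trigonometric sums are reduced to closed
form, with most of the algebra left to the reader. In this paper we
prove the same theorem without that calculation, by driving the PSK
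detector with a Gaussian input. Given the decision, a weak Gaussian
input is still almost Gaussian, so its conditional entropy is found
from two variances. Because the sectors are invariant under scaling,
these variances are known exactly.

Two familiar ideas enter the proof. Bounding the conditional entropy of
a Gaussian input by a Gaussian entropy is a standard source of
achievable rates; see, e.g., \cite{Medard}. Also, the mutual
information of an \emph{unquantized} AWGN channel depends, to second
order and under suitable moment conditions, only on the covariance of
the input \cite{Verdu}, \cite{Prelov}, \cite{Guo}. Our main step is an
instance of this principle for the reverse channel, from the received
sample to the input. We prove it directly, so that only textbook facts
about entropy \cite{Cover} are assumed.

\section{Channel Model}

In each channel use the receiver observes
\begin{equation}
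r = h u + n,
\end{equation}
where $u$ is the transmitted point, $h$ is the channel gain, and
$n \sim \CN(0,N_0)$ is circularly symmetric Gaussian noise, independent
of $(h,u)$ and from one use to the next. Fix $M \ge 2$ and put
$\omega = e^{j2\pi/M}$. The PSK points are $\sqrt{\E}\,\omega^m$ for
$0 \le m < M$, and $\tsnr = \E/N_0$. We normalize $N_0 = 1$ and use
natural logarithms.

When $h=1$, the maximum likelihood detector outputs $y=l$ if $r$ lies
in the sector $D_l = \omega^l D_0$, where
\begin{equation}
D_0 = \{ \rho e^{j\theta} : \rho > 0,\ -\pi/M \le \theta < \pi/M \}.
\end{equation}
We will apply this detector to arbitrary points $u \in \mathbb{C}$ as
well as to PSK points.

\section{PSK over AWGN Channels} \label{sec:awgn}

Let $h=1$, and define
\begin{align}
p(u) &= M \, P(u + n \in D_0), \\
F(u) &= \frac1M \sum_{l=0}^{M-1}
        p(\omega^{-l}u) \log p(\omega^{-l}u).
\end{align}
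When $u$ is sent, the output $y=l$ has probability
$p(\omega^{-l}u)/M$, so $F(u)$ is $\log M$ minus the entropy of the
output. With PSK inputs the discrete channel is symmetric, and its
capacity \cite{Cover} is therefore
\begin{equation}
C_M(\tsnr) = F(a), \qquad a = \sqrt{\tsnr}. \label{eq:cap}
\end{equation}
Dots denote derivatives with respect to $\tsnr$, taken from the right
at zero.

\begin{theorem}[Gursoy \cite{Gursoy}] \label{theo:awgn}
For hard-detected $M$-ary PSK over the AWGN channel,
\begin{equation}
\dot{C}_M(0) =
\begin{cases}
\frac{2}{\pi} & M = 2 \\
\frac{M^2}{4\pi} \sin^2 \frac{\pi}{M} & M \ge 3
\end{cases}
\end{equation}
and
\begin{equation}
\ddot{C}_M(0) =
\begin{cases}
\frac{8}{3\pi}\left( \frac{1}{\pi} -1\right) & M = 2 \\
\infty & M = 3 \\
\frac{4}{3\pi}\left( \frac{1}{\pi} -1\right) & M = 4 \\
\psi(M) & M \ge 5,
\end{cases}
\end{equation}
where
\begin{align}
\psi(M) = \frac{M^2}{16\pi^2} \Big( &(2-\pi)\sin^2 \frac{2\pi}{M}
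+ (M^2 - 4\pi)\sin^4 \frac{\pi}{M} \nonumber \\
&- 2M \sin^2 \frac{\pi}{M}\sin\frac{2\pi}{M} \Big). \label{eq:psi}
\end{align}
\end{theorem}

\emph{Proof}: Let $z$ have the law of $n$ conditioned on $n \in D_0$.
Its modulus is Rayleigh, with $E\{|z|\} = \sqrt{\pi}/2$ and
$E\{|z|^2\}=1$. Its phase is independent of the modulus and uniform on
$[-\pi/M,\pi/M)$. Hence
\begin{equation*}
\mu = E\{z\} = \frac{M}{2\sqrt{\pi}} \sin\frac{\pi}{M}, \quad
\nu = E\{z^2\} = \frac{M}{2\pi} \sin\frac{2\pi}{M}.
\end{equation*}
The real and imaginary parts of $z$ are thus uncorrelated, with
variances $\lambda_1/2$ and $\lambda_2/2$, where
\begin{equation}
\lambda_1 = 1 + \nu - 2\mu^2, \qquad \lambda_2 = 1-\nu.
\end{equation}
Since $\sin^2 2x + 4\sin^4 x = 4 \sin^2 x$, definition (\ref{eq:psi})
says that
\begin{equation}
\psi(M) = \frac{\nu^2}{2} - \mu^2 + \mu^4 - \mu^2\nu
= \frac{\lambda_1^2+\lambda_2^2-2}{4}. \label{eq:psimoments}
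\end{equation}

The function $p$ is the convolution of a bounded function with a
Gaussian density, so it is smooth on $\mathbb{C}=\mathbb{R}^2$. Also
$0 < p \le M$ and $p(0)=1$. Hence $F$ is smooth, $0 \le F \le \log M$,
and $F(0)=0$. For real $a$ we may therefore write
$F(a) = c_2a^2 + c_3a^3 + c_4a^4 + O(a^5)$, and then
\begin{equation}
\dot{C}_M(a^2) = \frac{F'(a)}{2a}
= c_2 + \tfrac32 c_3 a + 2c_4a^2 + O(a^3). \label{eq:Cdot}
\end{equation}
Thus $\dot{C}_M(0) = c_2$, while $\ddot{C}_M(0)$ equals $2c_4$ if
$c_3=0$ and $\infty$ if $c_3>0$.

\smallskip
\emph{1) A Gaussian input.} Send $U \sim \CN(0,t)$. We claim that, as
$t \to 0$,
\begin{align}
E\{F(U)\} &= \frac12 \sum_{i=1}^2 \log \frac{1+t}{1+\lambda_i t}
+ O(t^3) \label{eq:key} \\
&= \mu^2 t + \psi(M)\, t^2 + O(t^3). \label{eq:key2}
\end{align}
The second line follows from the first by expanding the logarithms and
using (\ref{eq:psimoments}).

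By rotational symmetry $y$ is uniform, and the conditional laws of $U$
given $y=l$ are rotations of one another. Writing $f$ for the density
of $U$ given $y=0$, and $\Hd$ for differential entropy, we get
\begin{equation}
E\{F(U)\} = I(U;y) = \Hd(U) - \Hd(f). \label{eq:MI}
\end{equation}
Given $r = U+n$, the input is $\CN(\frac{t}{1+t}r,\frac{t}{1+t})$. Given
$y=0$, the sample $r$ has the law of $\sqrt{1+t}\,z$, because $D_0$ is
invariant under scaling. So under $f$ the real and imaginary parts are
uncorrelated, with variances
\begin{equation*}
\frac{t}{2(1+t)} + \frac{t^2}{1+t}\cdot\frac{\lambda_i}{2}
= \frac t2 \cdot \frac{1+\lambda_i t}{1+t}, \qquad i = 1,2.
\end{equation*}
Let $f_G$ be the Gaussian density on $\mathbb{R}^2$ with the mean and
covariance of $f$. Then $\Hd(U)-\Hd(f_G)$ is exactly the main term of
(\ref{eq:key}), and it remains to show that
$\delta = \Hd(f_G)-\Hd(f)$ is $O(t^3)$.

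Gaussians maximize entropy, so $\delta \ge 0$. If $g$ is any Gaussian
density, then $\log g$ is quadratic, and so
$\Hd(f_G) \le -\int f_G \log g = -\int f \log g$. Hence
$\delta \le \int f \log (f/g)$.

By Bayes' rule $f = p\,\phi_t$, where $\phi_t$ is the density of $U$.
Let $q$ be the second-order Taylor polynomial of $\log p$ at the
origin. For small $t$, the density $g = e^{q}\phi_t/E\{e^{q}\}$ is
Gaussian; here and below, $p$ and $q$ inside expectations are evaluated
at $U$. Using $\log x \le x-1$ twice, and $E\{p\}=1$, we obtain
\begin{align*}
\delta &\le E\{p \log (p e^{-q})\} + \log E\{e^{q}\} \\
&\le E\{p^2e^{-q} - p\} + E\{e^q - p\}
= E\{(p-e^q)^2 e^{-q}\}.
\end{align*}
Now $p - e^q = O(|u|^3)$ near the origin, $p$ is bounded, and $q$ is
quadratic. So $(p-e^q)^2e^{-q} \le K|u|^6 e^{K|u|^2}$ on all of
$\mathbb{C}$, with $K$ independent of $t$. For small $t$ this gives
$\delta \le 6Kt^3/(1-Kt)^4$, which proves (\ref{eq:key}).

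\smallskip
\emph{2) The case $M \ge 5$.} Write the Taylor expansion of $F$ in the
monomials $u^k (u^*)^m$. Since $F(\omega u)=F(u)$, a monomial can occur
only if $M$ divides $k-m$. For $k+m \le 4$ this forces $k=m$. Thus
$c_3=0$ and
\begin{equation}
F(u) = c_2|u|^2 + c_4|u|^4 + O(|u|^5),
\end{equation}
where the error bound holds on all of $\mathbb{C}$ because $F$ is
bounded. It follows that $E\{F(U)\} = c_2t + 2c_4t^2 + O(t^{5/2})$.
Comparison with (\ref{eq:key2}) gives $c_2=\mu^2$ and $2c_4=\psi(M)$.

\smallskip
\emph{3) The cases $M=2$ and $M=4$.} For $M=2$, $F$ is an even function
of $\re u$ alone. So $c_3=0$, and the same averaging gives
$E\{F(U)\} = \frac12 c_2t + \frac34 c_4t^2 + O(t^{5/2})$. Here
$\mu^2=1/\pi$ and $\nu=0$, so (\ref{eq:psimoments}) and (\ref{eq:key2})
yield
\begin{equation*}
c_2 = \frac{2}{\pi}, \qquad
2c_4 = \frac83\,\psi(2) = \frac{8}{3\pi}\Big(\frac1\pi-1\Big).
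\end{equation*}
After a rotation by $\pi/4$, hard-detected 4-PSK is a pair of
independent binary channels, each with half the energy. Hence
$C_4(\tsnr)=2C_2(\tsnr/2)$, which keeps the first derivative at zero
and halves the second.

\smallskip
\emph{4) The case $M=3$.} Shifting the Gaussian density by a real $a$
gives $p(a) = e^{-a^2}E\{e^{2a \re z}\}$. Since
$2E\{(\re z)^2\}=1+\nu$, we have $p(a)=1+\epsilon$ with
$\epsilon = 2\mu a + \nu a^2 + O(a^3)$. The two wrong decisions are
equally likely, so
\begin{align*}
F(a) &= \tfrac13(1+\epsilon)\log(1+\epsilon)
+ \tfrac23(1-\tfrac{\epsilon}{2})\log(1-\tfrac{\epsilon}{2}) \\
&= \tfrac14\epsilon^2 - \tfrac1{24}\epsilon^3 + O(\epsilon^4) \\
&= \mu^2a^2 + \mu\left(\nu - \tfrac13\mu^2\right)a^3 + O(a^4).
\end{align*}
Thus $c_2=\mu^2$, and $c_3>0$ because
$\nu - \mu^2/3 = (12\sqrt3-9)/(16\pi)$. \hfill $\square$

\smallskip
\emph{Remark:} The proof gives a meaning to (\ref{eq:psi}). If $\Sigma$
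is the $2\times2$ covariance matrix of the noise conditioned on one
sector, then for $M \ge 5$
\begin{equation}
\dot{C}_M(0) = 1 - \operatorname{tr}\Sigma, \qquad
\ddot{C}_M(0) = \operatorname{tr}(\Sigma^2) - \tfrac12 .
\end{equation}

The limits found in \cite{Gursoy} for large constellations are now
immediate, since $\mu^2 \to \pi/4$ and $\nu \to 1$.

\begin{corollary}
As $M \to \infty$, we have $\dot{C}_M(0) \to \pi/4$ and
$\ddot{C}_M(0) \to (\pi^2-8\pi+8)/16$.
\end{corollary}

\section{PSK over Fading Channels}

The fading formulas of \cite{Gursoy} need no further expansion. In this
section $C_M$ still denotes the AWGN capacity, and we abbreviate
$\tsnr$ to $s$.

\subsection{Coherent Fading Channels}

Suppose that the fading is ergodic and known only to the receiver, which
removes the phase of $h$ before detection. The capacity is then
$C_M^{\rm c}(s) = E\{C_M(|h|^2s)\}$.

\begin{theorem} \label{theo:coherent}
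If $0 < E\{|h|^4\} < \infty$, then for every $M \ge 2$
\begin{equation*}
\dot{C}^{\rm c}_M(0) = E\{|h|^2\}\,\dot{C}_M(0), \quad
\ddot{C}^{\rm c}_M(0) = E\{|h|^4\}\,\ddot{C}_M(0).
\end{equation*}
\end{theorem}

\emph{Proof}: Let $P_l(a) = P(a+n \in D_l)$. Then
$P_l' = E\{2\re(n) 1_{\{a+n \in D_l\}}\}$, so
$|P_l'| \le \sqrt{2P_l}$ by the Cauchy--Schwarz inequality. Hence
$F'(a) = \sum_l P_l' \log P_l$ is bounded. By (\ref{eq:Cdot}),
$\dot{C}_M$ is bounded on $[0,\infty)$ and vanishes at infinity. We may
therefore differentiate under the expectation. This gives the first
formula, and
\begin{equation}
\dot{C}^{\rm c}_M(s) - \dot{C}^{\rm c}_M(0)
= E\{|h|^2 \Delta(|h|^2 s)\}, \label{eq:diff}
\end{equation}
where $\Delta(x) = \dot{C}_M(x)-\dot{C}_M(0)$. For $M \ne 3$, the ratio
$\Delta(x)/x$ is bounded and tends to $\ddot{C}_M(0)$ as $x \to 0$. For
$M=3$, the ratio $\Delta(x)/\sqrt{x}$ is bounded and tends to
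$\frac32c_3>0$. Divide (\ref{eq:diff}) by $s$ or by $\sqrt{s}$,
respectively, and apply dominated convergence. \hfill $\square$

\smallskip
\emph{Remark:} Our hypothesis is stronger than the finite second moment
assumed for this result in \cite{Gursoy}. For $M=3$ a finite second
moment is not enough. Let $|h|^2$ have density $\alpha x^{-\alpha-1}$
on $[1,\infty)$, with $1<\alpha<3/2$. Then (\ref{eq:diff}) equals
$\alpha s^{\alpha-1}\int_s^\infty x^{-\alpha}\Delta(x)\,dx$. The
integral over $(0,\infty)$ converges, and it is negative for $\alpha$
close to $1$ because $\Delta(x) \to -\mu^2$ as $x \to \infty$. For such
$\alpha$ we get $\ddot{C}^{\rm c}_3(0) = -\infty$.

\subsection{Noncoherent Fading Channels}

Suppose now that the gains are i.i.d.\ $\CN(d,\gamma^2)$ with $d \ne 0$,
and that neither terminal knows their values. Denote the capacity of
hard-detected PSK by $C_M^{\rm nc}$.

\begin{theorem}
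For every $M \ge 2$,
\begin{align*}
\dot{C}^{\rm nc}_M(0) &= |d|^2\dot{C}_M(0), \\
\ddot{C}^{\rm nc}_M(0) &= |d|^4\ddot{C}_M(0)
- 2|d|^2\gamma^2\dot{C}_M(0).
\end{align*}
\end{theorem}

\emph{Proof}: Given a PSK point $u$, the received sample is
$\CN(du,1+\gamma^2s)$. As in \cite{Gursoy} and \cite{Bernardo}, the
channel is thus an AWGN channel with signal-to-noise ratio
$|d|^2s/(1+\gamma^2s)$. By the chain rule,
\begin{equation*}
\dot{C}^{\rm nc}_M(s) = \frac{|d|^2}{(1+\gamma^2s)^2}\,
\dot{C}_M\!\left(\frac{|d|^2s}{1+\gamma^2s}\right).
\end{equation*}
Setting $s=0$ gives the first formula. The difference quotient at $s=0$
gives the second, including the value $\infty$ for $M=3$.
\hfill $\square$

\end{document}
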